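\documentclass{article}
\usepackage{bm,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}

\title{Elimination of Surplus Hidden Units by Mutual Learning: Quadratic Networks Beyond Optimum Ensemble Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{small}
{\bf Abstract--}
Linear students that learn only from each other converge to a weighted ensemble of their initial states. We show that students with a hidden layer follow a different mechanism, which can be far better than the optimum ensemble. Our main model consists of $K$ two-layer networks with centered quadratic activation and $N$-dimensional Gaussian inputs, in the limit of small step size. The students always reach a consensus. With equal step sizes, and from any initial state, the part of the ensemble that exceeds the teacher's width $r$ is reduced by a factor $c^{K-1}$ or better, where $c\in[0,1]$ measures the overlap between the students' surplus units. This factor is attained for every $K$ and $c$. Students that start near the teacher keep the rest of the ensemble, up to second order.

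We apply this to oversized students, each fitted by unregularized least squares to $n$ noisy examples, with $r$ fixed, $n\to\infty$ and then $N\to\infty$. Mutual learning attains, to leading order, the Cram\'er--Rao error of an oracle that knows $r$ and pools all the data. For a fixed width $m$, two students suffice, and the optimum ensemble is worse by the factor $(2m-r)/r$. For an arbitrary width, $N^\beta$ students suffice if $\beta>(1+\sqrt5)/2$. Finally, for ReLU units and deep polynomial modules with their affine parts removed, students that consist of the teacher plus asymptotically orthogonal private features recover the teacher exactly as $N\to\infty$.
\end{small}

\section{Introduction}
In mutual learning, the outputs of some students serve as the targets of others \cite{MKK}. Hara and Okada \cite{HO} considered two linear perceptrons that first learn from a teacher and then continue without it. They found that the students converge to their average, as in bagging \cite{Breiman}. Hara and Yamada \cite{HY} showed that the ratio of the two step sizes selects the weights of this average, so that the best ratio reproduces the optimum ensemble. They concluded that mutual learning mimics the integration mechanism of ensemble learning, and left nonlinear students for future work. Nonlinear perceptrons were later examined by simulation \cite{SH}. The underlying question is what nonlinear students agree on, and whether the optimum ensemble is still the best that they can reach.

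The question has gained weight since mutual learning became a method for training deep networks \cite{DML,Anil}. Bistritz et al.\ \cite{BMB} proved convergence to stationarity for distributed distillation with smooth nonconvex losses, which does not identify the limit. Afonin and Karimireddy \cite{AK} identified the limits of distillation protocols for kernel regression, where the features are fixed. Allen-Zhu and Li \cite{AL} showed that distillation from a fixed network can collect the \emph{union} of learned features. In contrast, Xie et al.\ \cite{Xie} hypothesized, with experiments in reinforcement learning, that mutual distillation removes irrelevant features. Keeping only what is common to several fits is the design principle of the algorithms in \cite{Bach,Para}. Xu et al.\ \cite{XGF} proved a related effect for a single quadratic model trained with large steps on labeled data from changing environments. We know of no earlier proof that teacher-free mutual learning of such networks surpasses the optimum ensemble or is statistically efficient.

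In this paper, we prove both. The mechanism is that mutual learning \emph{averages} the errors in features that the students share and \emph{eliminates} features that they do not share. Theorem \ref{th:elim} is a sharp inequality for the elimination, valid from every initial state. Theorem \ref{th:keep} shows that the averaging survives when the students start near the teacher. Theorem \ref{th:eff} concludes that oversized least-squares students, when there are enough of them, asymptotically match an oracle that knows the teacher's width and holds all their data. They exchange only outputs on unlabeled inputs, and they use neither the teacher's width nor the noise level.

We assume Gaussian inputs and take the limit of small step size throughout. The results above concern two-layer networks with centered quadratic activation. In Theorem \ref{th:eff} the number of examples tends to infinity before the dimension does. For ReLU units and deeper modules with their affine parts removed, we prove a qualitative result, Theorem \ref{th:gen}, in which the students contain the teacher and differ by asymptotically orthogonal features.

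Section 2 formulates the networks and the learning rule. Section 3 proves convergence and derives differential inequalities for two order parameters. Section 4 integrates them and obtains the asymptotic generalization error. The errors of the optimum ensembles are computed in the appendix.

\section{Formulation of mutual learning with hidden units}
The input $\bm x$ is a standard Gaussian vector in $\mathbb R^N$, and $\langle\cdots\rangle$ is the average over $\bm x$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue. A network of width $m$ has a weight matrix $J=(\bm w_1,\dots,\bm w_m)$ and the output
\begin{equation}
f(\bm x)=\frac1{\sqrt2}\sum_{j=1}^m\bigl\{(\bm w_j\cdot\bm x)^2-|\bm w_j|^2\bigr\}
=\frac{\bm x^TS\bm x-\tr S}{\sqrt2},\qquad S=JJ^T .
\end{equation}
Two such networks satisfy $\langle ff'\rangle=\tr SS'$, so we identify a network with its matrix $S$. At width $m=N$, every positive semidefinite $S$ is available.

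The latent teacher is a fixed network $S^*$ of rank $r<N$. Its range is $U$, its smallest nonzero eigenvalue is $\lambda_*$, and $d=N-r$. We allow $r=0$ in Sections 3, 4.1 and 4.3. The generalization error of a network is
\begin{equation}
\epsilon_g=\tfrac12\langle(f-f^*)^2\rangle=\tfrac12\|S-S^*\|_F^2 .
\end{equation}

There are $K\ge2$ students, with weights $J_k$, matrices $S_k$ and outputs $f_k$. Their state at time zero is the result of the initial learning from the teacher. We fix $p_k>0$ with $\sum_kp_k=1$, and a bar denotes the weighted mean, as in $\bar f=\sum_kp_kf_k$. At each iteration a new input is drawn, and the students are updated by
\begin{equation}
J_k\leftarrow J_k+\eta\,\bigl(\bar f(\bm x)-f_k(\bm x)\bigr)\nabla_{J_k}f_k(\bm x).
\label{online}
\end{equation}
For $K=2$ this is the gradient rule of \cite{HY}, with step sizes $\eta_1=\eta p_2$ and $\eta_2=\eta p_1$. We call $p_k=1/K$ the case of \emph{equal step sizes}.

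The mean increment in Eq. (\ref{online}) is $2\eta(\bar S-S_k)J_k$. Let $t$ be $2\eta$ times the number of iterations. The limit $\eta\to0$ is then
\begin{equation}
\dot J_k=(\bar S-S_k)J_k,\qquad\text{so that}\qquad
\dot S_k=\bar SS_k+S_k\bar S-2S_k^2 .
\label{flow}
\end{equation}
Theorems \ref{th:cons}--\ref{th:eff} are statements about Eq. (\ref{flow}).

An \emph{ensemble} is a combination $\sum_k\omega_kf_k$ of the initial students with $\sum_k\omega_k=1$. As in \cite{HY}, the \emph{optimum ensemble} minimizes $\epsilon_g$ over all such real weights, using knowledge of the teacher. If the students were linear in their parameters, with common features, Eq. (\ref{online}) would conserve $\bar f$, and any consensus would be an ensemble.

\section{Theory}
In this section, we show that the students reach a consensus. We then introduce moving coordinates that isolate their surplus parts, and derive inequalities for two order parameters.

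\begin{theorem}\label{th:cons}
From every initial state, Eq. (\ref{flow}) has a solution for all $t\ge0$. The mean $\bar S(t)$ is nonincreasing in the semidefinite order, and all the students converge to the same network
\begin{equation}
S_\infty=\bar S(0)-2\int_0^\infty V(t)\,dt,\qquad V=\sum_kp_k(S_k-\bar S)^2 .
\label{limit}
\end{equation}
\end{theorem}
\begin{proof}
Averaging Eq. (\ref{flow}) gives $d\bar S/dt=-2V\preceq0$. Hence $0\preceq p_kS_k\preceq\bar S(0)$, the solution is global, and $\bar S$ converges. The function $\tr V\ge0$ is integrable and has a bounded derivative, so it tends to zero.
\end{proof}

The consensus is thus the ensemble minus the accumulated disagreement. Two special cases indicate what is subtracted.

If the $S_k(0)$ commute, corresponding eigenvalues obey $\dot s_k=2s_k(\bar s-s_k)$. The product $\prod_ks_k^{p_k}$ is conserved, so the consensus is the geometric mean.

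If $K=2$ and $p_1=p_2$, then $J_1^TJ_2$ is conserved. The nonzero eigenvalues of $S_\infty$ are therefore the nonzero singular values of $J_1(0)^TJ_2(0)$, as for the spectral geometric mean of \cite{FP}. In general we have no such formula, and we use order parameters instead.

Let $(X,Y)$ be a time-dependent orthogonal matrix such that the $r$ columns of $X(0)$ span $U$. Define
\[
A_k=X^TS_kX,\qquad C_k=Y^TS_kX,\qquad T_k=Y^TS_kY,
\]
and move the frame by $\dot X=Y\bar C$, $\dot Y=-X\bar C^T$. This preserves orthogonality. In the moving frame, Eq. (\ref{flow}) becomes
\[
\frac{d\tilde S_k}{dt}=L\tilde S_k+\tilde S_kL^T-2\tilde S_k^2,\qquad
\tilde S_k=\begin{pmatrix}A_k&C_k^T\\ C_k&T_k\end{pmatrix},\qquad
L=\begin{pmatrix}\bar A&2\bar C^T\\0&\bar T\end{pmatrix}.
\]
Its blocks are
\begin{align}
\dot A_k&=\bar AA_k+A_k\bar A-2A_k^2+2(\bar C^TC_k+C_k^T\bar C-C_k^TC_k),\label{dA}\\
\dot C_k&=-C_k(2A_k-\bar A)+(\bar T-2T_k)C_k+2T_k\bar C,\label{dC}\\
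\dot T_k&=\bar TT_k+T_k\bar T-2T_k^2-2C_kC_k^T.\label{dT}
\end{align}
We call $T_k\succeq0$ the \emph{surplus part} of student $k$.

We will repeatedly use the following fact. The largest eigenvalue of a $C^1$ symmetric matrix $M(t)$ is locally Lipschitz, and wherever it is differentiable its derivative is $v^T\dot Mv$ for any unit top eigenvector $v$. The analogous statement holds for singular values and for maxima over $k$. Differential inequalities are meant for almost every $t$. For example, Eq. (\ref{dT}) shows that
\begin{equation}
\max_k\|T_k(t)\|\ \text{ is nonincreasing.}
\label{maxT}
\end{equation}
If all $T_k(0)$ vanish, they remain zero and there is nothing to eliminate. We exclude this case in the rest of this section and in Section 4.1.

The frame was chosen so that one linear map transports the ranges of all the surplus parts. Indeed,
\[
\frac d{dt}(Y^TJ_k)=\bar T\,(Y^TJ_k)-(Y^TJ_k)\,J_k^TJ_k .
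\]
Let $\dot G=\bar TG$ and $G(0)=I$. Then $Y^TJ_k$ equals $G(t)Y(0)^TJ_k(0)$ multiplied on the right by an invertible matrix. Thus $\operatorname{range}T_k(t)=G(t)\operatorname{range}T_k(0)$, and the orthogonal projector $P_k$ onto this range satisfies
\begin{equation}
\dot P_k=\bar TP_k+P_k\bar T-2P_k\bar TP_k .
\label{dP}
\end{equation}

The two order parameters are the size $l$ of the mean surplus part and the overlap $q$ between the students:
\begin{equation}
l=\|\bar T\|,\qquad q=\Bigl\|\sum_kp_kP_k\Bigr\| .
\end{equation}
With $p=\min_kp_k$, we have $p\le q\le1$.

\begin{lemma}\label{lem}
The order parameters satisfy
\begin{equation}
\dot l\le-2l^2\,\frac{1-q}{q},\qquad
\dot q\le2l\,\frac{(1-q)(q-p)}{1-p}.
\label{order}
\end{equation}
\end{lemma}
\begin{proof}
Let $u$ be a unit top eigenvector of $\bar T$. By the Cauchy--Schwarz inequality,
\[
l^2=\Bigl(\sum_kp_k\,P_ku\cdot T_ku\Bigr)^2\le q\sum_kp_k|T_ku|^2 .
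\]
The mean of Eq. (\ref{dT}) gives $\dot l\le2l^2-2\sum_kp_k|T_ku|^2$, and the first inequality follows.

Let $v$ be a unit top eigenvector of $\sum_kp_kP_k$. Equation (\ref{dP}) gives
\begin{equation}
\dot q=2\sum_jp_j\Bigl\{q\,|T_j^{1/2}v|^2-\sum_kp_k|T_j^{1/2}P_kv|^2\Bigr\}.
\label{dq}
\end{equation}
Fix $j$, and put $y=T_j^{1/2}v$ and $y_k=T_j^{1/2}P_kv$. Then $y_j=y$ and $\sum_kp_ky_k=qy$, so $\sum_{k\ne j}p_ky_k=(q-p_j)y$. Jensen's inequality over $k\neq j$ yields
\[
\sum_kp_k|y_k|^2\ge\Bigl(p_j+\frac{(q-p_j)^2}{1-p_j}\Bigr)|y|^2 .
\]
The brace in Eq. (\ref{dq}) is therefore at most $(1-q)\frac{q-p_j}{1-p_j}|y|^2\le(1-q)\frac{q-p}{1-p}|y|^2$. Finally, $\sum_jp_j|T_j^{1/2}v|^2=v^T\bar Tv\le l$.
\end{proof}

\section{Results}
Equation (\ref{order}) describes a competition: the surplus parts shrink while they rotate towards each other. We first determine how much survives. We then show that the useful part of the ensemble is kept, and obtain the generalization error.

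\subsection{Effect of the number of students on the surplus part}
We normalize the overlap and define an exponent by
\begin{equation}
c=\frac{q-p}{q(1-p)}\in[0,1],\qquad\nu=\frac{1-p}{p}.
\end{equation}
For equal step sizes, $\nu=K-1$. In that case $c=0$ when the ranges of the $T_k$ are mutually orthogonal, and $c=1$ when they contain a common nonzero vector.

\begin{theorem}\label{th:elim}
From every initial state,
\begin{equation}
\lambda_{r+1}(S_\infty)\le l(\infty)\le l(0)\,c(0)^{\nu}.
\label{main}
\end{equation}
For equal step sizes, every $2\le K\le d$ and every value of $c(0)\in[0,1]$, there is an initial state for which both inequalities are equalities.
\end{theorem}
\begin{proof}
The minimax principle gives $\lambda_{r+1}(\bar S(t))\le l(t)$, and $l$ is nonincreasing. Put $w=2l(1-q)/q$ and $W(t)=\int_0^tw$. Since $\dot c=p\,\dot q/(q^2(1-p))$, Lemma \ref{lem} reads
\[
\dot l\le-wl,\qquad\dot c\le wc/\nu .
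\]
Hence $l(t)\le l(0)e^{-W(t)}$ and $c(t)\le c(0)e^{W(t)/\nu}$. We may suppose that $l(\infty)>0$. Then $W(\infty)<\infty$, so $q\to1$ and $c\to1$ along a sequence of times. This forces $e^{-W(\infty)}\le c(0)^\nu$, which proves Eq. (\ref{main}).

For equality, take $S_k(0)=S^*+\bm w_k\bm w_k^T$. Here $\bm w_k\perp U$, $|\bm w_k|^2=s$, and $\bm w_k\cdot\bm w_j=g\in[0,s]$ for $k\ne j$, with $s\le\lambda_*$ if $r\ge1$. Then $C_k\equiv0$, the $A_k$ are constant, and the symmetry between the students persists. We have $l=(s+(K-1)g)/K$ and $c=g/l$, so $c(0)$ can be any number in $[0,1]$. Equation (\ref{flow}) gives
\[
\dot s=\tfrac{2(K-1)}K(g^2-s^2),\qquad
\dot g=\tfrac{2(K-2)}K(g-s)\,g,\qquad
\dot l=\tfrac{2(K-1)}K(g-s)\,l .
\]
Thus $lc^{K-1}=g^{K-1}l^{2-K}$ is conserved, and $l(\infty)\ge l(0)c(0)^{K-1}$. Moreover, $S_\infty$ is the orthogonal sum of $S^*$ and a matrix of norm $l(\infty)\le s(0)$, so $\lambda_{r+1}(S_\infty)=l(\infty)$.
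\end{proof}

Suppose that the students are trained independently by any rotation-equivariant algorithm, such as gradient descent from an isotropic start. Their surplus parts are then independent and isotropic, and the overlap is small.

\begin{corollary}\label{cor}
Let the step sizes be equal. Let the ranges of the $T_k(0)$ be independent, with rotation-invariant laws in $\mathbb R^d$ and dimensions at most $m$. For every $u>0$, with probability at least $1-(K+1)e^{-u^2/2}$,
\begin{equation}
l(\infty)\le l(0)\left(\frac{8(\sqrt{Km}+u)}{\sqrt d}\right)^{K-1}.
\label{random}
\end{equation}
\end{corollary}
\begin{proof}
Put $a=\sqrt d-\sqrt m-u$ and $b=\sqrt d+\sqrt{Km}+u$. The claim is trivial if $a\le0$. Otherwise, realize the ranges inside the column spans of independent standard Gaussian $d\times m$ matrices $\Xi_k$.

By the Gaussian singular value bounds \cite[Theorem II.13]{DS}, each of the events $s_{\min}(\Xi_k)<a$ and $\|(\Xi_1,\dots,\Xi_K)\|>b$ has probability at most $e^{-u^2/2}$. Outside these events, $P_k\preceq\Xi_k\Xi_k^T/a^2$ and $Kq\le b^2/a^2$. Therefore
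\[
c(0)=\frac K{K-1}\Bigl(1-\frac1{Kq}\Bigr)\le4\Bigl(1-\frac ab\Bigr)\le\frac{8(\sqrt{Km}+u)}{\sqrt d}.\qedhere
\]
\end{proof}

As an example, let each student be the teacher plus one hidden unit, whose weight is an independent uniform unit vector in $U^\perp$. Then $\epsilon_g=l(\infty)^2/2$ at the consensus. For fixed $K$ and $N\to\infty$, in probability,
\begin{equation}
\epsilon_g^{\rm mutual}=O\bigl(d^{-(K-1)}\bigr),\qquad
\epsilon_g^{\rm optimum\ ensemble}\to\frac1{2K},
\label{compare}
\end{equation}
provided $d\to\infty$. The second statement is shown in the appendix.

\subsection{Asymptotic property of the shared part}
Elimination is useful only if the teacher's features are kept. Let $P_\perp$ be the projector onto $U^\perp$, and put
\[
\Pi M=M-P_\perp MP_\perp .
\]
This is the orthogonal projection onto the tangent space, at $S^*$, of the networks of rank $r$.

\begin{theorem}\label{th:keep}
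Let the students have width $m\ge r\ge1$, and let $\|S_k(0)-S^*\|\le\delta\le\lambda_*/40$ for all $k$. Then $\|C_k(t)\|\le\delta e^{-\lambda_*t/2}$, and
\begin{equation}
\bigl\|S_\infty-S^*-\Pi\bigl(\bar S(0)-S^*\bigr)\bigr\|_F\le300\sqrt r\,\frac{\delta^2}{\lambda_*}+\sqrt{m-r}\;l(\infty).
\label{keep}
\end{equation}
\end{theorem}

Thus the weighted average found in \cite{HY} persists along the teacher's own architecture. The remaining error of the ensemble is subject to Theorem \ref{th:elim}.

\begin{proof}
Put $A^*=X(0)^TS^*X(0)\succeq\lambda_*I$, $\Gamma=\max_k\|C_k\|$ and $\Delta=\max_{k,j}\|A_k-A_j\|$. By Eq. (\ref{maxT}), $\|T_k\|\le\delta$ at all times.

Consider the maximal time interval on which $\max_k\|A_k-A^*\|\le5\delta$. On it, $E_{kj}=A_k+A_j-\bar A\succeq(\lambda_*-15\delta)I$ for all $k,j$. Equation (\ref{dC}) gives $\dot\Gamma\le-(\lambda_*-18\delta)\Gamma$, so $\Gamma\le\delta e^{-\lambda_*t/2}$.

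By Eq. (\ref{dA}), the derivative of $A_k-A_j$ is $-E_{kj}(A_k-A_j)-(A_k-A_j)E_{kj}$ plus a matrix of norm at most $12\Gamma^2$. Hence $\dot\Delta\le-\lambda_*\Delta+12\Gamma^2$, and
\[
\Delta\le(2\delta+12\delta^2t)e^{-\lambda_*t}\le3\delta e^{-\lambda_*t/2}.
\]
The mean of Eq. (\ref{dA}) gives $\|d\bar A/dt\|\le2\Delta^2+6\Gamma^2\le24\delta^2e^{-\lambda_*t}$. Thus $\|A_k-A^*\|\le3\delta+\delta+24\delta^2/\lambda_*\le4.6\,\delta$. The interval is therefore $[0,\infty)$.

It follows that $X(t)$ has a limit $X_\infty$, with $\|X(t)-X_\infty\|\le(2\delta/\lambda_*)e^{-\lambda_*t/2}$. The block estimates give
\[
\|S_k-\bar S\|\le5\delta,\qquad\|(S_k-\bar S)X(t)\|\le5\delta e^{-\lambda_*t/2},
\]
so $\|(S_k-\bar S)X_\infty\|\le6\delta e^{-\lambda_*t/2}$. Equation (\ref{limit}) now yields
\begin{equation}
\|(\bar S(0)-S_\infty)X_\infty\|\le120\,\delta^2/\lambda_*\le3\delta .
\label{drift}
\end{equation}

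Let $P'_\perp=I-X_\infty X_\infty^T$ and $\Pi'M=M-P'_\perp MP'_\perp$. The matrix on the left of Eq. (\ref{keep}) is
\[
\Pi'\bigl(S_\infty-\bar S(0)\bigr)+(\Pi'-\Pi)\bigl(\bar S(0)-S^*\bigr)-P'_\perp S^*P'_\perp+P'_\perp S_\infty P'_\perp .
\]
We bound the Frobenius norms of these four terms.

The first is at most $240\sqrt r\,\delta^2/\lambda_*$, by Eq. (\ref{drift}). The second is at most $2\delta\|P_\perp-P'_\perp\|_F\le8\sqrt r\,\delta^2/\lambda_*$.

For the third, $C_k\to0$ gives $P'_\perp S_\infty X_\infty=0$, so $\|P'_\perp S^*X_\infty\|\le4\delta$ by Eq. (\ref{drift}). We have $S^*X_\infty=S^*X(0)\,X(0)^TX_\infty$ and $\|X(0)^TX_\infty-I\|\le1/20$. Hence $\|P'_\perp S^*\|\le5\delta$. Since $S^*\preceq(S^*)^2/\lambda_*$, the third term has operator norm at most $25\delta^2/\lambda_*$, and its rank is at most $r$.

The fourth has operator norm $l(\infty)$. Its rank is at most $m-r$, because $S_\infty$ has rank at most $m$ and is block diagonal with an invertible $r\times r$ block.
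\end{proof}

\subsection{Students of unrestricted width}
Corollary \ref{cor} requires $m\ll d$. A least-squares student of full width has a surplus part of rank about $d/2$, and then the overlap is not small. We show that the surplus is still eliminated, and that its squared size decreases faster than $1/K$. In this subsection there is no teacher, so the $T_k$ themselves obey Eq. (\ref{flow}). Let $\varphi=(1+\sqrt5)/2$.

\begin{theorem}\label{th:wide}
Fix $\alpha>0$ and $\gamma<\varphi$, and let $d\to\infty$ with $K\ge d^\alpha$. Let $T_1(0),\dots,T_K(0)$ be independent and identically distributed positive semidefinite $d\times d$ matrices. Assume that their law is invariant under orthogonal conjugation, that $\|T_k(0)\|\le1/2$, and that $\E\operatorname{rank}T_k(0)\le d/2$. For equal step sizes, their consensus satisfies $\|T_\infty\|^2\le K^{-\gamma}$ with probability tending to one.
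\end{theorem}
\begin{proof}
{\it Reduction to two matrices.} We linearize the Riccati equations, as is classical for a single flow of this type \cite{YHM}. Let $\hat T_k=T_k(0)(I-T_k(0))^{-1}$. With $G$ as in Section 3, put $H=G^TG$ and $M=I+2\int_0^tH$. Then
\begin{equation}
T_k(t)=G\,\hat T_k(I+M\hat T_k)^{-1}G^T,
\label{riccati}
\end{equation}
because both sides solve $\dot Z=\bar TZ+Z\bar T-2Z^2$ with the same initial value.

Write $M=\mu(I+E)$ and $H=h(I+F)$, with scalars $\mu,h$ and traceless $E,F$. Since $\dot H=2G^T\bar TG\succeq0$, we have $\dot\mu=2h\ge2$. We may therefore use $\tau=\log\mu\in[0,\infty)$ as time. Define
\[
Q_k(\tau)=\mu\hat T_k(I+\mu\hat T_k)^{-1},\qquad
\Phi=\frac1K\sum_kQ_k(I+EQ_k)^{-1}.
\]
Equation (\ref{riccati}) gives $\bar T=G\Phi G^T/\mu$, and hence
\begin{equation}
\frac{dE}{d\tau}=F-E,\qquad\frac{dH}{d\tau}=h\,(I+F)\Phi(I+F).
\label{two}
\end{equation}
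At $\tau=0$ we have $E=F=0$ and $h=1$.

{\it Averages.} For fixed $\tau$, the $Q_k$ are independent, and $0\preceq Q_k\preceq I$. By invariance and the rank assumption, $\E Q_k=\rho I$ with $\rho=\rho(\tau)\le1/2$.

The traceless symmetric matrices form an irreducible representation of the orthogonal group. So there is a scalar $a=a(\tau)$ such that $\E\,Q_kZQ_k=aZ$ for all such $Z$. Taking the trace of the map $Z\mapsto\E\,Q_kZQ_k$ on symmetric matrices gives
\[
(d^2+d-2)\,a=\E\bigl[(\tr Q_k)^2+(1-2/d)\tr Q_k^2\bigr].
\]
Since $(\tr Q_k)^2/d\le\tr Q_k^2\le\tr Q_k\le d$, we obtain $\rho^2\le a\le\rho$. In particular, $0\le\rho-a\le1/4$.

{\it Fluctuations.} The matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp} states that the mean of $K$ independent, centered, symmetric $D\times D$ matrices of norm at most one exceeds $u$ in norm with probability at most $2De^{-Ku^2/8}$. Put $\zeta=K^{-1/2}\log K$. We apply the inequality on a grid of spacing $1/K$, and use $\|dQ_k/d\tau\|\le1/4$ and $d\le K^{1/\alpha}$. With probability tending to one,
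\[
\Bigl\|\frac1K\sum_kQ_k-\rho I\Bigr\|\le\zeta,\qquad
\Bigl\|\frac1K\sum_kQ_k\otimes Q_k-\E\,Q_1\otimes Q_1\Bigr\|\le\zeta
\]
for all $\tau\in[0,2\log K]$. We work on this event.

Fix $s>\max(2,2/\alpha)$, and let $|Z|=(\tr(Z^TZ)^{s/2})^{1/s}$ be the Schatten norm. The map $Z\mapsto K^{-1}\sum_kQ_kZQ_k-\E\,Q_1ZQ_1$ has norm at most $\zeta$ for the Frobenius norm, and at most $2$ for the operator norm. By Riesz--Thorin interpolation for Schatten classes \cite[Chapter 2]{Simon}, its norm for $|\cdot|$ is at most $2\zeta^{2/s}\to0$. Also, $|K^{-1}\sum_kQ_k-\rho I|\le\xi$, where $\xi=d^{1/s}\zeta\to0$.

{\it Growth of the anisotropy.} Let $b=(\sqrt5-1)/4$, so that $4b^2+2b=1$. Put
\[
z=|E|+4b\,|F-E| .
\]
Both $|E|$ and $|F|$ are at most $z$. Fix a small $\delta>0$, and let $d$ be so large that $2\zeta^{2/s}\le\delta$ and $\xi\le\delta$. While $z\le\delta$ and $\tau\le2\log K$, the identity
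\[
(I+EQ_k)^{-1}=I-EQ_k+(EQ_k)^2(I+EQ_k)^{-1}
\]
gives
\[
(I+F)\Phi(I+F)=\rho I+2\rho F-aE+\Psi,\qquad|\Psi|=O(\xi+\delta z),
\]
with an absolute constant. Let $\psi=\tr\Psi/d$. H\"older's inequality gives $|\psi I|\le|\Psi|$. Separating the trace in Eq. (\ref{two}), we obtain
\begin{align*}
\frac{d\log h}{d\tau}&=\rho+\psi,\\
\frac{d(F-E)}{d\tau}&=-(1-\rho)(F-E)+(\rho-a)E+\Psi-\psi(I+F).
\end{align*}
We now use $1-\rho\ge1/2$, $0\le\rho-a\le1/4$, and $(1-2b)|F-E|+b|E|=bz$. For an absolute constant $C_0\ge1$, they give
\[
\frac{dz}{d\tau}\le(b+C_0\delta)z+C_0\xi,\qquad
\frac{d\log h}{d\tau}\le\frac12+C_0\delta .
\]
Thus $z\le4C_0\xi e^{(b+C_0\delta)\tau}$. Define $\tau_1$ by setting this bound equal to $\delta/2$. For large $d$ we have $0<\tau_1\le2\log K$, since $K^{-1/2}\le\xi\to0$. So the estimates hold up to $\tau_1$.

At that time $\|\bar T\|\le\|H\|\,\|\Phi\|/\mu\le4h/\mu$. By Theorem \ref{th:cons}, $\bar T$ cannot increase afterwards. Hence
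\[
\|T_\infty\|\le4\Bigl(\frac{8C_0\xi}{\delta}\Bigr)^{(1/2-C_0\delta)/(b+C_0\delta)},\qquad
\xi\le K^{-1/2+1/(\alpha s)}\log K .
\]
Since $1/(2b)=\varphi$, the theorem follows by taking $s$ large and $\delta$ small.
\end{proof}

\subsection{Optimality of the asymptotic generalization error}
We now specify the initial learning. Each student receives its own $n$ independent examples, labeled by the teacher with additive independent Gaussian noise of variance $\sigma^2>0$. The student $S_k(0)$ is a global minimizer of the squared training error among networks of width $m$, where $r\le m\le N$. No regularization is used. Mutual learning with equal step sizes follows.

The benchmark is the \emph{oracle}, the least-squares network of the correct width $r$ fitted to all $nK$ examples. Networks of rank $r$ form a regular model, whose Fisher information per example is $\sigma^{-2}$ times the identity on the tangent space. The oracle is the efficient estimator in this model \cite[Chapter 8]{vdV}. We measure errors on its scale:
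\begin{equation}
e=\frac{2nK}{\sigma^2N}\,\epsilon_g .
\end{equation}
We write $e\to e_0$ if $\lim_{N\to\infty}\limsup_{n\to\infty}\Pr(|e-e_0|>u)=0$ for every $u>0$.

\begin{theorem}\label{th:eff}
Fix $r\ge1$, and for each $N$ let the teacher be any network of rank $r$. The oracle has $e\to r$.
\begin{enumerate}
\item[(a)] Let $m\ge r$ and $K\ge2$ be fixed. Then mutual learning has $e\to r$, and the optimum ensemble has $e\to2m-r$.
\item[(b)] Let $m=m(N)\in[r,N]$ be arbitrary, and let $K=\lceil N^\beta\rceil$ with fixed $\beta>\varphi$. Then mutual learning has $e\to r$. If $m=N$, every ensemble with nonnegative weights has $e\ge KN/500$, with probability tending to one in the same limit.
\end{enumerate}
\end{theorem}
\begin{proof}
{\it Initial learning.} Fix $N$ and $K$, and put $\sigma_n=\sigma/\sqrt n$. We use Chernoff's tangent cone argument \cite{Chernoff}. In the variable $Z=(S-S^*)/\sigma_n$, student $k$ minimizes
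\[
\tr\bigl(Z\,\mathcal H_{k,n}(Z)\bigr)-2\tr(\Xi_{k,n}Z).
\]
By the law of large numbers, the empirical covariance operator $\mathcal H_{k,n}$ tends to the identity. By the central limit theorem, the $\Xi_{k,n}$ converge in law to independent matrices $\Xi_k$ that are standard Gaussian for the Frobenius inner product on symmetric matrices. By Skorokhod's representation, we may assume almost sure convergence. Comparison with $Z=0$ shows that the minimizers are bounded.

Write $Z$ in blocks with respect to $U\oplus U^\perp$. For bounded $Z$ and large $n$, the constraint on $S$ says that the Schur complement
\[
Z_{22}-\sigma_nZ_{21}(A^*+\sigma_nZ_{11})^{-1}Z_{12}
\]
is positive semidefinite with rank at most $m-r$. The feasible sets therefore converge to the cone on which $Z_{22}$ has these properties. The minimizer converges to the point of this cone nearest to $\Xi_k$, which is almost surely unique:
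\begin{equation}
\frac{S_k(0)-S^*}{\sigma_n}\longrightarrow Z_k=\Pi\,\Xi_k+Y(0)\,T_k^\circ\,Y(0)^T .
\label{cone}
\end{equation}
Here $T_k^\circ$ is obtained from $(\Xi_k)_{22}$ by keeping the positive ones among its $m-r$ largest eigenvalues and setting the others to zero.

The range of $\Pi$ has dimension $D=rN-r(r-1)/2$. Equation (\ref{cone}) with $m=r$ and $nK$ examples shows that the oracle's $e$ converges in law to $\chi^2_D/N$. This tends to $r$ as $N\to\infty$.

{\it Mutual learning.} Theorem \ref{th:keep} applies with $\delta=O(\sigma_n)$. By Eqs. (\ref{dT}) and (\ref{maxT}), the rescaled matrices $T_k(u/\sigma_n)/\sigma_n$ are bounded and obey Eq. (\ref{flow}) in the time $u$, up to a forcing term. The integrated norm of that term is at most $2\delta^2/(\sigma_n\lambda_*)\to0$. By Gronwall's inequality, the rescaled matrices converge on bounded intervals to the teacher-free flow started from the $T_k^\circ$.

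Let $T^\circ_\infty$ be the consensus of that flow. Since $l$ is nonincreasing, we get $\limsup_nl(\infty)/\sigma_n\le\|T^\circ_\infty\|$. Equation (\ref{keep}) then gives
\[
\limsup_{n\to\infty}\Bigl\|\frac{S_\infty-S^*}{\sigma_n}-\Pi\,\bar\Xi\Bigr\|_F\le\sqrt{m-r}\,\|T^\circ_\infty\| .
\]
Now $K\|\Pi\bar\Xi\|_F^2$ has the law $\chi^2_D$. It remains to show that, in probability as $N\to\infty$,
\begin{equation}
K(m-r)\|T^\circ_\infty\|^2/N\to0 .
\label{rest}
\end{equation}

The matrix $(\Xi_k)_{22}$ belongs to the Gaussian orthogonal ensemble, with spectral edge $\sqrt{2d}$. Its norm exceeds $2\sqrt d$ with probability exponentially small in $d$ \cite{DS}. The $T_k^\circ$ are independent and have conjugation-invariant laws.

In case (a), Corollary \ref{cor} gives $\|T^\circ_\infty\|^2=O(N\cdot N^{-(K-1)})$ in probability. This is $O(1)$, so Eq. (\ref{rest}) holds.

In case (b), replace $T_k^\circ$ by zero when its norm exceeds $2\sqrt d$. With probability tending to one, no replacement occurs. By symmetry, the mean number of positive eigenvalues of $(\Xi_k)_{22}$ is $d/2$, so Theorem \ref{th:wide} applies to $T_k^\circ/(4\sqrt d)$. Scaling the initial state of Eq. (\ref{flow}) scales its consensus by the same factor. Hence the left side of Eq. (\ref{rest}) is at most $16NK^{1-\gamma}$ with probability tending to one, for every $\gamma<\varphi$. Since $\beta(\varphi-1)=\beta/\varphi>1$, we can choose $\gamma$ so that this tends to zero.

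The statements about ensembles are proved in the appendix.
\end{proof}

\subsection{Other activation functions and deeper modules}
Elimination is not peculiar to the quadratic activation. Let a network be a finite sum of \emph{modules} $h(\bm x;\theta)$. The parameter $\theta=(J,a)$ consists of first-layer weights $J$ and of further parameters $a$. For any two modules, put $\kappa(\theta,\theta')=\langle h(\bm x;\theta)h'(\bm x;\theta')\rangle$. We assume the following.
\begin{enumerate}
\item[(i)] $\kappa$ is a function, not depending on $N$, of $a$, $a'$ and the inner products among the columns of $(J,J')$. As a function of $(\theta,\theta')$, it is globally subanalytic and has a locally Lipschitz gradient.
\item[(ii)] $\kappa$ and its gradient vanish when $J^TJ'=0$.
\item[(iii)] $h(\bm x;s\theta)=s^Lh(\bm x;\theta)$ for $s>0$, with a common degree $L>0$.
\end{enumerate}

One example is a bias-free network of any depth with monomial activations, after its orthogonal projection onto the affine functions of $\bm x$ is subtracted. Then $\kappa$ is a polynomial. Its term of Hermite degree $j$ is homogeneous of degree $j$ in $J^TJ'$, and only $j\ge2$ occurs.

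Another example is the ReLU unit $\pm|\bm w|\max(\bm w\cdot\bm x,0)$, after the same subtraction. If $u$ is the cosine between $\bm w$ and $\bm w'$, then
\[
\kappa=\pm\frac{|\bm w|^2|\bm w'|^2}{2\pi}\bigl(\sqrt{1-u^2}+u\arcsin u-1\bigr).
\]
The derivative of the bracket is $\arcsin u$. It vanishes at $u=0$ and is a Lipschitz function of the two directions, so (i)--(iii) hold.

In the limit of small step size, mutual learning is now the flow
\[
\dot\theta_k=-\frac1{p_k}\nabla_{\theta_k}\mathcal V,\qquad
\mathcal V=\frac12\sum_kp_k\langle(f_k-\bar f)^2\rangle ,
\]
in which all the parameters $\theta_k$ of each student are trained. We call a state \emph{separated} if each student consists of a copy of the teacher's modules and of private modules, and the first-layer weights of its private modules are orthogonal to those of the teacher and to those of the other students' private modules. The students are not told which modules are private.

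\begin{theorem}\label{th:gen}
Assume (i)--(iii). Fix $K\ge2$, the $p_k$ and the architectures. Suppose that, as $N\to\infty$, the initial parameters $a$ and all inner products among the first-layer weights of the teacher and the students converge to those of a separated state. Then, for large $N$, the students converge to a common function, and its generalization error tends to zero as $N\to\infty$. If the students' initial errors tend to $\epsilon_k>0$, the error of the optimum ensemble tends to $(\sum_k1/\epsilon_k)^{-1}>0$.
\end{theorem}

The required orthogonality holds almost surely when the private first-layer weights are independent $\mathcal N(0,I/N)$ vectors.

\begin{proof}
By (i), the flow commutes with reflections, so the first-layer weights remain in their initial span. We realize these vectors, together with the teacher's, as the columns of the square root of their Gram matrix. This gives one differential equation in a fixed dimension, with initial states that converge to a separated state.

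In the separated state, write $f_k=f^*+g_k$. Keep the copies of the teacher fixed, and let the private parameters $\vartheta_k$ follow
\[
\dot\vartheta_k=-\tfrac12(1-p_k)\nabla\langle g_k^2\rangle .
\]
Their first-layer weights remain in their own initial span, so the state remains separated. Since $f_k-\bar f=g_k-\bar g$, assumption (ii) shows that this trajectory solves the full system.

By (iii) and Euler's identity, $d|\vartheta_k|^2/dt=-2L(1-p_k)\langle g_k^2\rangle$. The trajectory is thus bounded, and $\sum_k\langle g_k^2\rangle$ is integrable. Hence it has an accumulation point $\theta^\circ$ at which every student equals the teacher and $\mathcal V=0$.

We transfer this to nearby initial states by the trapping argument of \cite{AbK}. We use the norm $|\theta|^2=\sum_kp_k|\theta_k|^2$, for which the flow is the gradient flow of $\mathcal V$. Kurdyka's inequality \cite[Theorem 1]{Kurdyka} provides a ball around $\theta^\circ$ and a continuous increasing function $\chi$, with $\chi(0)=0$ and $C^1$ away from zero, such that $\chi'(\mathcal V)|\nabla\mathcal V|\ge1$ wherever $\mathcal V>0$ in the ball. Along the flow in this ball, $|\dot\theta|\le-d\chi(\mathcal V)/dt$.

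Let $R$ be smaller than the radius of the ball. A trajectory that reaches a point with
\[
|\theta-\theta^\circ|+\chi(\mathcal V(\theta))<R
\]
remains within distance $R$ of $\theta^\circ$ and has finite length. Its limit is a critical point, so $\mathcal V=0$ there by the same inequality.

The displayed condition is open, and the separated trajectory satisfies it at some finite time. By continuous dependence on the initial state, so do the trajectories for all large $N$. Since $R$ is arbitrary and $\epsilon_g$ is continuous, the error of the consensus tends to zero. The ensemble is treated in the appendix.
\end{proof}

\section{Conclusion}
We have analyzed mutual learning of networks with hidden units in the limit of small step size. For quadratic networks, one linear map transports the surplus ranges of all the students. This led to two differential inequalities, and to a sharp elimination factor whose exponent is $K-1$ for equal step sizes. Near the teacher, the errors along its own architecture are averaged as in the linear theory. Under the conditions of Theorem \ref{th:eff}, the two effects together give the oracle error to leading order. Equal step sizes suffice for this, whereas the optimum ratio for linear students in \cite{HY} depends on their overlaps with the latent teacher. The optimum ensemble is therefore not a ceiling for nonlinear mutual learning.

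The mechanism also has a cost. Theorem \ref{th:elim} uses nothing about the teacher except the subspace $U$, and it holds for any subspace. Correct features on which the students do not overlap are thus eliminated as well. Mutual learning suits students that have each learned too much, and it can harm students that have learned complementary parts of the teacher.

We have not treated finite step sizes, or least-squares students for which $n$ and $N$ grow together. We do not know whether the exponent $\varphi$ in Theorem \ref{th:wide} is optimal, or whether the exponential law of Theorem \ref{th:elim} extends to other activation functions.

\appendix
\section{Ensemble learning}
Let $\Sigma_{kj}=\langle(f_k-f^*)(f_j-f^*)\rangle$ be the Gram matrix of the initial errors. An ensemble has $\epsilon_g=\omega^T\Sigma\,\omega/2$. If $\Sigma$ is invertible, minimization under $\sum_k\omega_k=1$ gives
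\begin{equation}
\epsilon_g^{\rm opt}=\frac1{2\,\bm1^T\Sigma^{-1}\bm1}.
\label{ens}
\end{equation}

In the example of Eq. (\ref{compare}), $\Sigma_{kj}=(\bm w_k\cdot\bm w_j)^2$ tends to the identity matrix, so $\epsilon_g^{\rm opt}\to1/(2K)$. In Theorem \ref{th:gen}, assumption (ii) gives $\Sigma\to\operatorname{diag}(2\epsilon_k)$, so $\epsilon_g^{\rm opt}\to(\sum_k1/\epsilon_k)^{-1}$.

In Theorem \ref{th:eff}(a), Eq. (\ref{cone}) gives, as $n\to\infty$,
\[
\Sigma_{kj}/\sigma_n^2\to\tr Z_kZ_j=\tr(\Pi\Xi_k\,\Pi\Xi_j)+\tr T_k^\circ T_j^\circ .
\]
Now let $N\to\infty$; all the estimates hold in probability. For $k=j$, the first term is $rN(1+o(1))$. Any fixed number of top eigenvalues of $(\Xi_k)_{22}$ are $\sqrt{2d}\,(1+o(1))$, so the second term is $2(m-r)N(1+o(1))$.

For $k\ne j$, the first term has mean zero and variance $D\le rN$. The second is nonnegative, and by invariance its mean is $(\E\tr T_1^\circ)^2/d=O(1)$. Hence the matrix $(\tr Z_kZ_j)/N$ tends to $(2m-r)I$, and Eq. (\ref{ens}) gives $e\to2m-r$.

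In Theorem \ref{th:eff}(b) with $m=N$, the matrix $T_k^\circ$ is the positive part of $(\Xi_k)_{22}$. By symmetry, $\E\tr T_k^\circ$ is half the mean nuclear norm of $(\Xi_k)_{22}$. The nuclear norm of a matrix is at least $\|\cdot\|_F^2/\|\cdot\|$, so $\E\tr T_k^\circ\ge d^{3/2}/10$ for large $d$.

The trace $\tr T_k^\circ$ is a $\sqrt d$-Lipschitz function of $\Xi_k$. By Gaussian concentration, all $K$ traces are at least $d^{3/2}/20$ with probability at least $1-Ke^{-d^2/800}$. On this event, all nonnegative weights with $\sum_k\omega_k=1$ satisfy
\[
\Bigl\|\sum_k\omega_kZ_k\Bigr\|_F^2\ge\frac1d\Bigl(\sum_k\omega_k\tr T_k^\circ\Bigr)^2\ge\frac{d^2}{400}.
\]
The convergence in Eq. (\ref{cone}) is uniform over these weights. Hence $e\ge KN/500$ for large $N$ and then large $n$.

\end{document}
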